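# How many exponentials does a prenexing order cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sentence has many prenex forms, and some are known to need non-elementarily longer cut-free proofs than the sentence itself. We determine which orders of pulling out quantifiers can have this effect, in classical logic without equality and for sentences in negation normal form. To each order we attach a rank $R$, computed from the way it interleaves scopes. If a sentence has a cut-free sequent refutation of height $h$, the Herbrand complexity of its prenex form is at most $(R+1)$-fold exponential in $h$ and the length of the sentence, terms not being counted. For every order of positive rank, some sentences need that many exponentials, and this lower bound extends to free-variable tableaux with on-the-fly Skolemization. The left-to-right order costs one exponential in the size of the refutation, which is optimal in the worst case. In contrast, the prenex forms with the fewest alternations can all be non-elementarily worse.

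## 1 Introduction

Free-variable tableaux are convenient for finding proofs, and ground sequent calculi are convenient for checking them. Bonichon and Hermant [6] translate the former into the cut-free calculus GS3. Their translation has to copy and graft proof-trees, because a Skolem term may be used before the rule that introduces it. They remark in their conclusion that the difficulty disappears if the input is first put in prenex form and Skolemized.

What does this shortcut cost? The customary answer comes from Baaz and Leitsch [5]: prenexing can increase Herbrand complexity non-elementarily. But their theorem concerns particular prenex forms, and a prover is free to choose. It leaves open whether a good choice always exists, and how to recognize one.

We answer both questions. We describe an order of pulling out quantifiers by a *schedule*, which is a tree of scopes together with a linear ordering of it. A simple operation removes some of the dependencies that the linear ordering has added to the tree. The *rank* of the schedule is the number of times the operation must be applied to recover the tree.

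For each schedule of rank $R\ge1$, the worst-case passage from the height of a GS3 refutation to the Herbrand complexity of the prenex form takes exactly $R+1$ exponentials (Theorems 1 and 2). A class of schedules therefore has elementary cost precisely when its ranks are bounded. Every depth-first order has rank at most one, so a good prenex form always exists. Two plausible ways of choosing one fail: minimizing quantifier alternations, and bounding how often any two independent scopes are interleaved.

## 2 Sequent Calculus and Tableaux

We work in classical first-order logic without equality, with at least one constant. Formulas are built from literals by $\land,\lor,\forall,\exists$, and distinct quantifiers bind distinct variables. For an atom $A$, we write $A\to B$ for $\neg A\lor B$. The length $|F|$ counts literals, binary connectives and quantifiers, but not the size of terms. We set $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

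A *refutation* of a sentence $F$ is a tree-like GS3 proof of $F\vdash$, as in [6]. Read from conclusion to premises, the logical rules keep all formulas and act as follows.

| Rule | Principal formula | Formulas added |
|---|---|---|
| $\alpha$ | $A\land B$ | $A$ and $B$ |
| $\beta$ | $A\lor B$ | $A$ in the left premise, $B$ in the right one |
| $\gamma$ | $\forall x\,A(x)$ | $A(t)$, with $t$ a closed term |
| $\delta$ | $\exists x\,A(x)$ | $A(c)$, with $c$ a fresh constant |

There is also weakening, and an axiom for sequents with two complementary literals. There is no cut. The *size* of a refutation is its number of rules, and its *height* is the largest number of rules on a branch.

In a *tableau*, $\gamma$ introduces a new free variable, and $\delta$ introduces a new function symbol applied to the free variables of its principal formula. The tableau is *closed* if a single substitution closes all its branches.

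Let $P$ be a prenex sentence. In its matrix, replace each existential variable $y$ by $\mathrm{sk}_y(\bar x)$, where $\bar x$ lists the universal variables to the left of $y$. The closed instances of the result are the *instances of $P$*. The *Herbrand complexity* $H(P)$ is the least cardinality of a propositionally unsatisfiable set of instances. The following facts are standard.

**Lemma 1.** Let $P$ be an unsatisfiable prenex sentence.

1. A refutation of any sentence yields a closed tableau with no more rules.
2. Every refutation of $P$ has at least $H(P)$ rules. So does every closed tableau for $P$, provided all universal variables occur in the matrix.
3. $P$ has a refutation of size $2^{O(|P|H(P))}$.

*Proof.* (1) Rename the fresh constants apart and delete the weakenings. Apply the same rules in the tableau, and define the substitution from the root onward by the terms of the $\gamma$-rules, reading fresh constants as the corresponding Skolem terms.

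(2) In a refutation, replace the fresh constants by the appropriate terms $\mathrm{sk}_y(\bar t)$, from the root onward. In a tableau, the proviso ensures that each new symbol has the arguments of the corresponding $\mathrm{sk}_y$. Rename it accordingly and apply a ground closing substitution. In both cases the copies of the matrix become instances of $P$, and a valuation satisfying them all would select an open branch.

(3) Produce a least unsatisfiable set of instances by $\gamma$- and $\delta$-rules, reading Skolem terms as constants. Freshness holds if partial instances are introduced by increasing total size of their universal terms, shorter prefixes first in case of a tie. Then apply $\alpha$ and $\beta$ exhaustively. The height is $O(|P|H(P))$. ∎

## 3 Prenex Forms and Their Rank

A *tree order* is a strict partial order with a least element, in which the predecessors of each element are linearly ordered.

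**Definition 1 (Schedule).** A *schedule* $S=(V,\prec,<)$ consists of a finite set of nodes, a tree order $\prec$ with root $o$, and a linear order $<$ extending $\prec$. The words *parent*, *child*, *ancestor* and *descendant* always refer to $\prec$, and the last two are meant strictly.

A sentence $F$ is *laid out on $S$* if $F=F_o$ and each node $a$ has a formula
$$F_a=Q_aB_a .$$
Here $Q_a$ is a string of quantifiers, non-empty if $a\ne o$. The formula $B_a$ is built by $\land$ and $\lor$ from literals and from one occurrence of $F_b$ for each child $b$ of $a$. The prenex form $P_S(F)$ consists of the strings $Q_a$ in the order $<$, followed by $F$ with its quantifiers erased.

By a prenex form we always mean one obtained by shifting quantifiers outward across $\land$ and $\lor$, without merging them. Each is some $P_S(F)$: take one node per quantifier and add a root.

**Definition 2 (Rank).** Let $<_0$ be $<$. Given $<_r$, write
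$$a\to_{r+1}e\quad\text{if}\quad a<_r e\le_r a'\ \text{ for some child } a' \text{ of } a,$$
and let $<_{r+1}$ be the transitive closure of $\to_{r+1}$. The *rank* of $S$ is the least $R$ such that $<_R$ equals $\prec$.

**Lemma 2.** Each $<_r$ is a tree order, and ${\prec}\subseteq{<_{r+1}}\subseteq{<_r}$. The rank exists and is less than $|V|$. Moreover,
$$a<_{r+1}b\ \text{ and }\ a<_r e\le_r b\quad\text{imply}\quad a<_{r+1}e. \tag{1}$$

*Proof.* Assume that $<_r$ is a tree order containing $\prec$. The inclusions are immediate. For (1), take a chain $a=a_0\to_{r+1}\dots\to_{r+1}a_k=b$. Its nodes and $e$ all lie on the $<_r$-path to $b$. Thus $a_i<_r e\le_r a_{i+1}$ for some $i$, and $a_i\to_{r+1}e$. Two $<_{r+1}$-predecessors of a node are $<_r$-comparable, hence $<_{r+1}$-comparable by (1). So $<_{r+1}$ is a tree order.

Call $a$ *settled at $r$* if $a<_r b$ implies $a\prec b$. The last node is settled at $0$, and settled nodes remain settled. Suppose all nodes after $a$ are settled at $r$. Let $a\preceq b\to_{r+1}e$, by way of a child $b'$ of $b$. Then $e$ is settled, so $e\preceq b'$, and $b<e$ forces $e=b'$. Hence $a$ is settled at $r+1$. All nodes are therefore settled at $|V|-1$. ∎

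**Example 1.** A schedule is *depth-first* if the descendants of each node come immediately after it. Then $a\to_1e$ implies $a\prec e$, so the rank is at most $1$.

**Example 2.** A word defines a schedule. Its nodes are a root followed by the positions of the word, and two positions are $\prec$-comparable when they carry the same letter. Consider $XYXY\cdots$ of length $k\ge1$. The only possible pairs of $\to_{r+1}$ outside $\prec$ are the pairs $(i,i+1)$, and $i<_{r+1}i+1$ holds exactly when $i<_ri+1<_ri+2$. By induction, $i<_r i+1$ if and only if $i+r+1\le k$. The rank is $k-1$.

## 4 Upper Bound

This section establishes the following result.

**Theorem 1.** There is an absolute constant $C$ such that, if $F$ is laid out on a schedule $S$ of rank $R$ and has a refutation of height $h$, then
$$H(P_S(F))\le \exp_{R+1}(Ch|F|^2).$$

### 4.1 Source of the Difficulty

A refutation of $A\lor B$ learns which disjunct it faces before instantiating the quantifiers inside. A refutation of the prenex form must instantiate first. If it later changes its terms for $A$, the witnesses already obtained for $B$ may become useless, since they may depend on those terms. We need an order in which to redo the lost work.

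### 4.2 A First Case: From Left to Right

The idea is to assume that we face the first disjunct, and to move to the other premise of the $\beta$-rule once this assumption fails. It is simplest when the prefix lists the quantifiers in the order in which they are written. In that case it gives a bound in terms of size.

**Proposition 1.** If $F$ has a refutation of size $s$, its left-to-right prenex form has Herbrand complexity at most $4^s$. There are sentences with refutations of size $O(n)$ all of whose prenex forms have Herbrand complexity at least $2^n$.

*Proof.* Given a valuation $v$, we find an instance false under $v$ by a deterministic search that looks up at most $2s$ literals. The search has at most $4^s$ possible outputs, and they form an unsatisfiable set.

An *assignment* gives closed terms to an initial segment of the prefix, existential variables receiving their Skolem terms. To *pad* it is to extend it, using a fixed constant for universal variables. A subformula is evaluated by erasing its quantifiers.

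The search walks through the refutation. Each formula of the current sequent stems from a subformula occurrence $A$ of $F$. We attach to it an assignment $\rho$ of the variables quantified to the left of $A$, such that:

- the formula is $A\rho$, once fresh constants are replaced by the Skolem terms chosen for them;
- whenever $A$ lies in the right side of a disjunction of $F$, the left side is false under $\rho$ and $v$.

At a $\gamma$- or $\delta$-rule we extend the assignment by one term. At an $\alpha$-rule we keep it for the left conjunct and pad it for the right one. At a $\beta$-rule we enter the left premise. We look up each new literal and continue only while all are true, so we never reach an axiom.

Suppose a literal is false. Let $B\lor B'$ be the innermost disjunction of $F$ that has this literal in its left side. Pad the literal's assignment through the variables of $B$. Then $B$ is false, because on the way from the literal to $B$ we meet only quantifiers, conjunctions, and disjunctions with a false left side. Return to the $\beta$-rule on $B\lor B'$ from which the literal descends, and enter its right premise, attaching the padded assignment to $B'$. Both invariants hold. If there is no such disjunction, padding to the end gives a false instance.

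The rules are visited in depth-first order, and each causes at most two lookups. This proves the upper bound.

For the lower bound, take $\bigvee_{i\le n}\forall x_i\,(D_i(x_i)\land\neg D_i(f(x_i)))$. Each disjunct is refuted with two instances. For $\varepsilon\in\{0,1\}^n$, let $D_i(t)$ hold when the number of leading $f$'s in $t$ has parity $\varepsilon_i$. An instance of any prenex form is false for exactly one $\varepsilon$, so $2^n$ instances are needed. ∎

### 4.3 Plays and Strategies

In general we repeat this idea once for each order $<_r$. Fix $F$ and $S$ as in Theorem 1, and put $w=|F|$.

The *members* of a node $a$ are the literals and children from which $B_a$ is built. A *clause* of $a$ is a set of members whose joint falsity makes $B_a$ false. The *slots* of $a$ are the variables of $Q_a$, in order, followed by one slot for a clause.

An *$r$-play* is a path of the tree $<_r$ starting at $o$, with values in its slots. At the last node, only an initial segment of the slots need be filled. The play is *full* if all are filled. Since ${\prec}\subseteq{<_r}$, a play contains the ancestors of each of its nodes.

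In a play, the root is *selected*, and another node is selected if its parent is selected and has it in its clause. Let $p$ be a full play ending at $a$. If $a$ is selected, $\mathrm{Lit}(p)$ is the set of literals in the clause of $a$, instantiated by $p$. Otherwise it is empty. It depends only on the slots of $a$ and its ancestors.

**Definition 3 (Game $r$).** The *board* is a growing set of $r$-plays and literals. Initially it contains the play $o$ with no slot filled. In one move, Prover picks a play $p$ on the board.

- If $p$ is not full, its next slot is filled and the resulting play is added. Prover chooses the clause, or the closed term for a universal variable. An existential variable receives a new constant.
- If $p$ is full, Prover *asks* it. Adversary answers with a literal of $\mathrm{Lit}(p)$, which is added, or with an immediate $<_r$-successor $b$ of the last node, in which case the extended play $p\cdot b$ is added.

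Prover wins when the board has two complementary literals, or when a question has no answer.

A winning strategy is a finite tree of moves that branches on the answers. Let $N_r$ be the least number of moves in such a tree. A question has at most $w$ answers, so $N_r\le w^k$ if Prover can always win within $k$ moves.

**Lemma 3.** Prover wins game $R$ within $O(hw)$ moves.

*Proof.* We define when a sentence is *backed*. A literal is backed if it is on the board. A conjunction is backed if both its parts are, and a disjunction if one is. A sentence beginning with a quantifier is backed if it is what remains of some $F_a$ after instantiating along a play on the board that ends at the selected node $a$.

Suppose a play ends at a selected node $a$, with only the clause slot unfilled. We claim that in $O(w)$ moves Prover wins or gets the instance of $B_a$ backed. While it is not backed, its unbacked members form a clause. Prover fills the slot with this clause and asks. A literal, or a child in the clause, gives one more backed member. A child outside the clause is not selected, and neither are its descendants. In that case Prover continues from this child, filling slots arbitrarily and asking, until he reaches a leaf, where there is no answer.

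Prover now follows a branch of the refutation, keeping all formulas of the current sequent backed. This holds initially, after applying the claim if $Q_o$ is empty. Weakening and $\alpha$ need no move. At a $\beta$-rule he follows a backed disjunct. A quantifier rule takes one move, followed by the claim if the string is exhausted. For $\delta$, he renames the fresh constant to the one supplied by the game. At an axiom he has won. ∎

**Lemma 4.** $H(P_S(F))\le N_0$.

*Proof.* Take a winning strategy for game $0$. From its root onward, read the constant created for $y$ as $\mathrm{sk}_y(\bar t)$, where $\bar t$ lists the universal values in the play concerned. Each question that ends at the last node then determines an instance of $P_S(F)$. Suppose a valuation $v$ satisfies all these instances.

Let Adversary answer with a true literal if possible, and otherwise with the next node. He cannot lose while he is able to do this. So he eventually faces a question $p$ that ends at the last node and has no true literal in $\mathrm{Lit}(p)$. The same holds for every full initial segment of $p$, since he let it continue.

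By induction from the leaves of $\prec$, the matrix of $F_a$ is false under $p$ and $v$ for every selected $a$: the literals in its clause are false, and the children in its clause are selected. For $a=o$ this contradicts the choice of $v$. ∎

### 4.4 Grafting

The main step links each play of game $r+1$ to a play of game $r$. When Adversary gives an answer that the strategy does not expect, we graft on a later branch of the strategy.

**Lemma 5.** If Prover has a winning strategy in game $r+1$, he wins game $r$ within $N_{r+1}$ moves.

*Proof.* Let $\pi$ be a least winning strategy for game $r+1$. Rename constants so that the constant created by a move occurs only in the subtree of that move. Order the answers to each question with literals first, followed by nodes in the order $<$. This orders the moves of $\pi$ depth-first.

Prover keeps a current point of $\pi$, and with it a simulated board. He maintains two invariants:

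- every simulated literal is on the real board;
- every simulated play $p$ is linked to a real play $\mu(p)$, which ends at the same node with the same slots filled there, and agrees with $p$ on all filled slots of $p$.

A move of $\pi$ that fills a slot of $p$ is copied on $\mu(p)$. Suppose $\pi$ asks $p$, which ends at $a$. Prover asks $\mu(p)$. Since $\mathrm{Lit}(\mu(p))=\mathrm{Lit}(p)$, he can follow a literal answer in $\pi$. Otherwise the answer is an immediate $<_r$-successor $b$ of $a$. Let $e$ be the immediate $<_{r+1}$-predecessor of $b$. As $e<_r b$, we have $e\le_r a$.

- If $e=a$, then $b$ is also an answer to $p$. Prover follows it, and links $p\cdot b$ to $\mu(p)\cdot b$.
- If $e<_r a$, then $e<_{r+1}a$ by (1). So $p$ has an initial segment $q\cdot d$, where $q$ is full and ends at $e$. This segment was added when an earlier question $q$, on the current branch of $\pi$, received the answer $d$. Now $b$ is another answer to that question, and $d\le a<b$. Prover jumps to the branch of $\pi$ for that answer. He keeps the links of the plays that existed when $q$ was asked, and links $q\cdot b$ to $\mu(p)\cdot b$. This is a link because $\mu(p)$ agrees with $q$.

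In every case the current point advances in the depth-first order. No move of $\pi$ is therefore executed twice, and the constants it creates are new on the real board. The simulation stops only when a real question has no answer, or when the simulated board has complementary literals. Either way Prover has won. ∎

*Proof of Theorem 1.* Put $M_r=2wN_r$. Lemma 3 gives $M_R\le 2^{Chw^2}$. Lemma 5 gives $N_r\le w^{N_{r+1}}$, hence $M_r\le2^{M_{r+1}}$. By Lemma 4, $H(P_S(F))\le M_0\le\exp_R(M_R)$. ∎

## 5 Lower Bound

We now show that no schedule of positive rank can spare one of these exponentials.

**Theorem 2.** Let $S$ be any schedule of rank $R\ge1$. There are a constant $C_S$ and sentences $\Phi_m$ ($m\ge0$) laid out on $S$, with $|\Phi_m|\le C_S$, such that $\Phi_m$ has a refutation of height at most $C_S(m+1)$ and
$$H(P_S(\Phi_m))\ge \frac{\exp_{R+1}(m)}{R+1}.$$
Moreover, $\Phi_m$ has a closed tableau with at most $2^{C_S(m+1)}$ rules, whereas every closed tableau for $P_S(\Phi_m)$ has at least $\exp_{R+1}(m)/(R+1)$ rules.

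The sentence $\Phi_m$ depends on $m$ only through one closed term, of size $O(2^m+R)$.

### 5.1 The Sentences

We start from Statman's doubling combinator [10]. The language has constants $c,f,T$, a binary application written by juxtaposition and associated to the left, and a unary predicate $G$. Put $n=2^m$ and
$$d_0=c,\qquad d_1=f,\qquad d_j=T\ \ (j\ge2),$$
$$x_0=d_R,\qquad x_{i+1}=Tx_i,\qquad g=x_n\,d_{R-1}\cdots d_0 .$$

To encode finite choices we add unary predicates $K_1,\dots,K_{2R}$ and constants $k_0,\dots,k_{2R}$. The *tag* of an element $v$ is the least $i$ with $K_i(v)$, or $0$ if there is none. Let $\mathrm{Ax}(u_0,\dots,u_R)$ be the conjunction of:

- **(A1)** $G(c)$ and $\neg G(g)$;
- **(A2)** $G(u_0)\to G(fu_0)$;
- **(A3)** $G(u_0(u_0u_1)u_2\cdots u_l)\to G(Tu_0u_1\cdots u_l)$, for $1\le l\le R$;
- **(A4)** $K_i(k_i)$ and $\neg K_i(k_j)$ for $j\ne i$, together with the tautologies $K_i(u_0)\lor\neg K_i(u_0)$ and $G(u_0)\lor\neg G(u_0)$.

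A *position* of *level* $j$, where $1\le j\le R$, is a tuple $s=(s_j,\dots,s_0)$. Its *head* is $s_j$. It is *legal* if $G(s_0)$ and $\neg G(s_js_{j-1}\cdots s_0)$. A *reply* to $s$ is a position of some level $i$, with $1\le i<j$, whose head is $s_i$. Positions of level $1$ have no replies.

These notions come from Tait's predicates [11], $I_0=G$ and $I_{j+1}(x)=\forall y\,(I_j(y)\to I_j(xy))$. A position is an alleged counterexample to $I_j(s_j)$, and a reply disputes one of its hypotheses $I_i(s_i)$.

Since $<_{R-1}$ differs from $\prec$, we can fix nodes $a^*<_{R-1}b^*$ that are $\prec$-incomparable. If $R\ge2$, we choose them with $a^*\to_{R-1}b^*$. The root carries the string $\forall\xi\,\forall\bar u$. Every other node carries its own copy of
$$\exists\kappa\,\exists z_R\cdots\exists z_0\ \forall\tau\,\forall y_{R-1}\cdots\forall y_0 .$$

Given values for the variables, each node *holds* a position or nothing. This is defined from the root onward.

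1. An ancestor of $a^*$ or of $b^*$ holds nothing.
2. The node $a^*$ holds $(\xi,y_{R-1},\dots,y_0)$.
3. The node $b^*$ is *challenged* with $(\xi,z_{R-1},\dots,z_0)$.
4. Any other node reads the tag of its $\kappa$ as one of $2R+1$ commands.
   - *Idle*: it holds nothing.
   - *Pass*: it holds whatever its parent holds.
   - *Challenge $i$* ($1\le i<R$): if its parent holds a position $s$ of level greater than $i$, it is challenged with $(s_i,z_{i-1},\dots,z_0)$. Otherwise it holds nothing.
   - *Offer $j$* ($1\le j\le R$): it is *offered* $(z_j,\dots,z_0)$.

Suppose a node is challenged with, or offered, a position $t$ of level $j$. If $t$ is illegal, the node holds nothing. If $t$ is legal, let $i$ be the tag of its $\tau$. When $1\le i<j$, the node holds the reply $(t_i,y_{i-1},\dots,y_0)$. For any other $i$, an offered node holds $t$, while a challenged node holds nothing and is *faulty*. A node is also faulty if it holds an illegal position.

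Whether $a$ is faulty depends only on the atoms $K_i(v)$ and $G(v_j\cdots v_0)$, $0\le j\le R$, formed from the variables of $a$ and its ancestors. So it is expressed by a quantifier-free formula $L_a$. We include in $L_a$ a disjunct $G(v)\land\neg G(v)$ for each of these variables, so that they all occur. Finally,
$$F_a=Q_a\Big(L_a\lor\bigvee_{b\text{ child of }a}F_b\Big)\ \ (a\ne o),\qquad
\Phi_m=\forall\xi\,\forall\bar u\,\Big(\mathrm{Ax}\land\bigvee_{b\text{ child of }o}F_b\Big).$$
The matrix of $P_S(\Phi_m)$ is $\mathrm{Ax}\land\bigvee_{a\ne o}L_a$.

### 5.2 A Refutation of Small Height

We build the refutation from the root, without weakening, so every formula on a branch remains available. *Quickly* means within a number of rules per branch that depends on $S$ only.

Any instance of $\mathrm{Ax}$ can be added quickly, and by (A4) any closed atom can be decided. Whenever variables receive values, we decide all the atoms of the kind listed above. Tags and legality are read from the literals on the branch.

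A *turn* at $a$ is an instance, on the branch, of the subformula of $F_a$ that begins with $\forall\tau$. To *play* it is to instantiate $\tau,\bar y$ so that $a$ is not faulty, and then to split the disjunction. The branch with $L_a$ closes quickly, since the decided literals falsify $L_a$. On each other branch, $\delta$-rules produce a turn at a child of $a$. A turn may be played several times.

A turn is *free* if it is not at $a^*$ and is neither challenged with nor offered a legal position. We play free turns with arbitrary values. A node with a free turn holds nothing, or what its parent holds. Also, a node holding a position is not an ancestor of $a^*$ or $b^*$. Hence:

> $(\ast)$ If we play a turn so as to hold a legal position $s$, we quickly close the branch or reach a turn at a descendant. That turn is either challenged with a legal reply to $s$, or offered a legal position.

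**Lemma 6.** A branch containing a turn that is offered a legal position closes quickly.

*Proof.* Let $t^0$ be offered at $a$. We hold $t^0$. Suppose $(\ast)$ gives a turn challenged with a reply $t^1$. We play the offered turn again, now holding $t^1$. If this gives a turn challenged with a reply $t^2$ to $t^1$, we hold $t^2$ at the turn challenged with $t^1$, and so on. Levels decrease, so within $R$ rounds we close the branch or obtain a legal offer at a descendant of $a$. We conclude by induction from the leaves of $\prec$. ∎

From now on we may disregard the last outcome of $(\ast)$.

**Definition 4.** A *defence* of $(0,x)$ is the literal $G(x)$ on the branch. For $j\ge1$, a defence of $(j,x)$ is a turn at which we can hold any legal position of level $j$ with head $x$. An *attack* on $(j,x)$ is a literal $\neg G(x\,t_{j-1}\cdots t_0)$ on the branch, together with defences of $(i,t_i)$ for all $i<j$.

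A turn at $a^*$ is a defence of $(R,\xi)$. A turn challenged with a legal position $t$ of level $j$ provides an attack on $(j,t_j)$. Indeed, the turn defends every $(i,t_i)$ with $1\le i<j$, and legality supplies the two literals. We obtain:

> $(\ast\ast)$ Given a defence of $(j,x)$ and a literal $\neg G(x\,t_{j-1}\cdots t_0)$, we quickly close the branch or obtain an attack on some $(i,t_i)$ with $i<j$.

For $j=0$ the branch is closed. For $j\ge1$, decide $G(t_0)$. If it is false, we have an attack on $(0,t_0)$. If it is true, hold $(x,t_{j-1},\dots,t_0)$ and apply $(\ast)$.

**Lemma 7.** For $0\le j\le R$, a branch closes quickly if it contains one of the following:

1. a defence of $(j,x)$ and an attack on $(j,x)$;
2. a defence of $(j,x)$ and an attack on $(j,Tx)$, where $j\ge1$;
3. an attack on $(j,d_j)$.

*Proof.* (1) follows from $(\ast\ast)$ by induction on $j$.

(2) Write the literal of the attack as $\neg G(Txz\bar t)$, where $z$ and the members of $\bar t$ are defended. By (A3) we obtain $\neg G(x(xz)\bar t)$. Apply $(\ast\ast)$. An attack on a member of $\bar t$ is handled by (1). An attack on $(j-1,xz)$ gives a literal $\neg G(xz\bar t')$ with the members of $\bar t'$ defended. Applying $(\ast\ast)$ again to the defence of $x$, we get an attack on $z$ or on a member of $\bar t'$, and (1) applies.

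(3) For $j=0$ and $j=1$, use (A1) and (A2). For $j\ge2$, an attack on $(j,T)$ with first argument $x$ consists of a defence of $(j-1,x)$ and an attack on $(j-1,Tx)$. Apply (2). ∎

**Lemma 8.** $\Phi_m$ has a refutation of height $O(m+1)$, with a constant depending on $S$.

*Proof.* To *test* $x_i$, instantiate $\xi$ by $x_i$ and play free turns. Nothing is held along the way, so the first turn that is not free is a legal offer, a turn at $a^*$, or a legal challenge at $b^*$. Thus a test quickly closes the branch, or yields a defence of $(R,x_i)$ or an attack on it.

Test $x_0$ and $x_n$. An attack on $(R,x_0)$ closes by Lemma 7(3). A defence of $(R,x_n)$ closes by $\neg G(g)$, $(\ast\ast)$ and Lemma 7(3). On the remaining branches, $x_0$ is defended and $x_n$ is attacked. By bisection, $m$ more tests give a defence of some $(R,x_i)$ and an attack on $(R,x_{i+1})$. Lemma 7(2) closes the branch. ∎

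### 5.3 Routing a Dispute

In the prenex form, Skolem functions can relay a position from one scope to another. The rank ensures that they can keep doing so until no reply is left.

Let $D$ be the set of closed terms of the language of $\Phi_m$. Interpret the constants and application freely, and let $K_i$ hold of $k_i$ only.

**Lemma 9.** The Skolem functions of $P_S(\Phi_m)$ can be interpreted on $D$ so that, for every interpretation of $G$ and all values of the universal variables, some node is faulty.

*Proof.* We go through the nodes in the order $<$, choosing the existential values at each node from the universal values at earlier nodes. Nodes not addressed below receive the idle command and fixed values for $\bar z$.

We maintain a *dispute* $(a,b,r,s)$, where $a<_r b$ and $s$ is a position of level at most $r+1$. Unless a fault has already occurred, $a$ holds $s$, which is then legal. The first dispute is $(a^*,b^*,R-1,s)$, where $s$ is held by $a^*$. In every later dispute, the parent of $b$ precedes $a$ and, barring a fault, holds a position to which $s$ is a reply. In particular, $a$ is never the parent of $b$.

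We choose the next node $e$ to address. If $r=0$, let $e=b$. If $r\ge1$, choose $e$ with $a\to_r e\le_r b$, and a child $a'$ of $a$ with $e\le_{r-1}a'$. In the first dispute we take $e=b^*$. All nodes addressed later come after $a^*$ and $b^*$, so they obey commands. There are three cases.

- **$e=b$.** We challenge $b$ with $s$, which the invariant allows. If the tag of its $\tau$ is not the level of a reply to $s$, then $b$ or an earlier node is faulty, and we stop. This necessarily happens when $r=0$. Otherwise $b$ holds a reply $s'$, of level at most $r$. Since $b\ne a'$, we continue with $(b,a',r-1,s')$.
- **$e\ne b$ and $e=a'$.** We give $e$ the pass command and continue with $(e,b,r,s)$.
- **$e\ne b$ and $e\ne a'$.** We offer $s$ to $e$. If its tag makes it hold $s$, we continue with $(e,b,r,s)$. If its tag makes it hold a reply $s'$, we continue with $(e,a',r-1,s')$.

Each case preserves the invariant. The choices depend on tags and values, never on $G$. The first component of the dispute increases strictly, so the procedure stops, and it stops only with a fault. ∎

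### 5.4 Counting Instances

*Proof of Theorem 2.* Consider the deterministic reduction of whole terms given by
$$fu\ \triangleright\ u,\qquad Tu_0u_1\cdots u_l\ \triangleright\ u_0(u_0u_1)u_2\cdots u_l\quad(1\le l\le R).$$
Let $\iota_0$ be a base type and $\iota_{j+1}=\iota_j\to\iota_j$. Give $c$ the type $\iota_0$ and $f$ the type $\iota_1$. The occurrences of $T$ in $g$ can be given types $\iota_j$, $2\le j\le R+1$, so that $g$ has type $\iota_0$. Every term so typed, other than $c$, reduces to another such term.

Reading $T$ as $\lambda xz.\,x(xz)$ and $f$ as $\lambda z.\,z$, strong normalization of the simply typed $\lambda$-calculus [12] shows that the reduction terminates. We get distinct terms
$$g=g_0\triangleright g_1\triangleright\dots\triangleright g_N=c.$$

Now read $c$ as $0$ and $f$ as the successor. Then $x_n$ denotes the $2^n$-fold iterate of $d_R$. For $R=1$, the value of $g$ is $2^n$. For $R\ge2$, it equals the value of the term $g$ with parameters $R-1$ and $2^n$. So the value is $\exp_R(n)$. Each reduction step lowers the value by at most one, whence $N\ge\exp_R(n)=\exp_{R+1}(m)$.

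Let $\Theta$ be a set of instances with $(R+1)|\Theta|<N$. Evaluate its terms in $D$, using the functions of Lemma 9. Each instance contains $R+1$ implications (A2) and (A3). So for some $k<N$, the atom $G(g_k)$ is the conclusion of none of them.

Let $G$ be false exactly on $g_0,\dots,g_k$. Then (A1) and (A4) hold. An implication with a false conclusion has conclusion $G(g_i)$ for some $i<k$, so its premise $G(g_{i+1})$ is false too. The disjunction $\bigvee L_a$ holds by Lemma 9. Hence $\Theta$ is satisfiable, which proves the bound on $H$.

Lemma 8 gives the bound on height, and Lemma 1 gives the statements about tableaux. ∎

### 5.5 Consequences

**Corollary 1.** For a class $\mathcal C$ of schedules, the following are equivalent.

1. The ranks in $\mathcal C$ are bounded.
2. One elementary function of $|F|$ and the least refutation size of $F$ bounds $H(P_S(F))$, for all $S\in\mathcal C$ and all refutable $F$ laid out on $S$.
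3. The same holds with the least refutation size of $P_S(F)$ in place of $H(P_S(F))$.

*Proof.* Lemma 1 shows that (2) and (3) are equivalent, and Theorem 1 shows that (1) implies (2). An elementary function is bounded by some $\exp_k$. If $\mathcal C$ contains a schedule of rank greater than $k$, Theorem 2 violates this bound as $m$ grows. ∎

A common aim in prenexing is to keep the number of quantifier alternations small, notably for quantified Boolean formulas [9]. In first-order logic this can be very costly.

**Corollary 2.** For every $k\ge1$ there are sentences of bounded length, with refutations of height $O(m+1)$, such that every prenex form with the least number of alternations has Herbrand complexity at least $\exp_{2k}(m)/(2k)$. Their left-to-right forms have Herbrand complexity at most $\exp_2(O(m+1))$. The constants depend on $k$.

*Proof.* Take $\Phi_m$ for the schedule $S$ of the word $(XY)^k$, which has rank $2k-1$. Insert a vacuous pair $\exists\forall$ after each $X$-string and before each $Y$-string. The height of the refutation at most triples.

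After the universal block of the root, each of the two chains has $4k$ alternating blocks, beginning with $\exists$. A prefix with the least number of blocks, namely $4k+1$, must merge the $i$-th blocks of the two chains for every $i$. Deleting its vacuous quantifiers leaves the prefix of $P_S(\Phi_m)$. Deleting the corresponding arguments of Skolem functions preserves unsatisfiability of a set of instances, so Theorem 2 applies. The upper bound is Proposition 1. ∎

Finally, high rank need not come from two scopes that are interleaved many times.

**Proposition 2.** There are words of unbounded rank in which the subsequence formed by any two letters has at most five runs.

*Proof.* Define
$$W_0(X,Y)=Y,\qquad W_{r+1}(X,Y)=Z\ W_r(Z,X)\ Y\ W_r(Y,Z),$$
with a new letter $Z$ at every use of the second equation.

In any schedule, $a<e\le_r a'$ and $a\prec a'$ imply $a<_{r+1}e$. Indeed, (1) gives $a<_je$ successively for $j=1,\dots,r+1$.

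We claim that an occurrence $x$ of $X$ preceding a factor $W_r(X,Y)$ satisfies $x<_r y$ for some occurrence $y$ of $Y$ in that factor. This is clear for $r=0$. For $W_{r+1}$, let $z$ and $y$ be the displayed occurrences of $Z$ and $Y$. By induction, $z<_rx'$ for a later occurrence $x'$ of $X$, so $x<_{r+1}z$. Likewise $y<_rz'$ for a later occurrence $z'$ of $Z$, so $z<_{r+1}y$. The claim follows, and $X\,W_r(X,Y)$ has rank greater than $r$.

In every $W_r(X,Y)$, all the $X$'s precede all the $Y$'s, which settles the two initial letters. Any other pair can be written $\{U,Z\}$, where $Z$ is introduced by some factor and $U$ is not introduced inside that factor. The letter $Z$ occurs only in this factor, where the subsequence has the form $Z^*U^*Z^*$. So there are at most five runs in total. ∎

## 6 Related Work and Conclusion

The closest result is that of Baaz and Leitsch [5], who show that prefix Skolemization can be non-elementarily worse than structural Skolemization. In the form given by Aguilera and Baaz [1, Theorem 3.3], the argument stores a cut as a formula $A\to A$, interleaves the quantifiers of the two copies, and lets Skolem functions copy values between them. Lemma 9 builds on this copying idea. The offers are the additional ingredient: they let a third scope take over either side of a dispute, which makes the argument work for every schedule, including those of Proposition 2. Quantifier shifts are surveyed in [3], and the cost of undoing structural Skolemization is studied in [4]. To our knowledge, neither the existence of an elementary prenex form for every sentence nor a classification of prenexing orders has appeared before.

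The terms of Section 5 are adapted from Statman [10], and the positions from Tait [11]. Reading proofs as strategies with backtracking goes back to Coquand [8]. Buss and Pudlák [7] study the complexity of the Student–Teacher game of a prenex formula. Aschieri [2] bounds the interaction of two strategies by a tower whose height is governed by their backtracking level, a measure of crossing pointers due to Berardi and de'Liguoro. Our rank is similar in spirit, but it depends on the order of the quantifiers alone. The links and grafts of Lemma 5 were suggested by those of Bonichon and Hermant [6].

Measured against the best GS3 refutation, their prenex shortcut is thus always available at elementary cost. By Proposition 1 and Lemma 1, a refutation of $F$ of size $s$ guarantees a closed tableau for the left-to-right form with $2^{O(|F|4^s)}$ rules. Theorem 2 can also be read in the other direction. A prover that moves the quantifiers of $P_S(\Phi_m)$ inward may find a tableau with $2^{O(m)}$ rules, and then no cut-free soundness translation back to its input can avoid $R$ exponentials.

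Our upper bounds start from a sequent refutation, so starting from a tableau adds the cost of a soundness translation. Also, the rank ignores the types of quantifiers and connectives: it is exact for the worst sentence on a schedule, and may overestimate the cost for a particular one. Refining it to take these types into account, and treating equality, are the natural next steps.
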